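# Hiding the correlations in exact catalysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite-dimensional state $\rho$ can be turned exactly into a state $\rho'$ of larger entropy and no smaller rank by a unitary and a catalyst, but reusing the catalyst correlates the outputs. In this note I ask how many outputs one has to examine to see this. I show that for every $k$ there is a catalyst on $O(k)$ qubits that can be reused forever while any $k$ of its outputs are *exactly* in the state $\rho'^{\otimes k}$, and that this order is optimal. The reason is that, for large $n$, the state $\rho^{\otimes n}$ is unitarily equivalent to one that agrees with $\rho'^{\otimes n}$ on any $\kappa n$ sites, for some $\kappa>0$ depending on the two states. With majorization in place of unitary equivalence I determine the possible values of $\kappa$, up to cases of equality. Unitaries reach the same threshold under an explicit extra condition. The catalytic result has no classical counterpart: for a given input, finite classical catalysts produce pairwise independent outputs for only countably many targets.

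## 1. Introduction and results

Let $\rho,\rho'$ be finite-dimensional density matrices that are not unitarily equivalent. Call the pair *admissible* if
$$\Delta:=H(\rho')-H(\rho)>0,\qquad \operatorname{rank}\rho\le\operatorname{rank}\rho',$$
where $H$ is the von Neumann entropy (all logarithms are natural). Wilming [1], settling a conjecture of Boes et al. [2], proved that precisely for admissible pairs there are a finite-dimensional state $\sigma$ and a unitary $U$ such that $U(\rho\otimes\sigma)U^\dagger$ has marginals $\rho'$ and $\sigma$.

Such a catalyst can be applied to one fresh copy of $\rho$ after another. The outputs cannot all be independent, because by the Araki–Lieb inequality $N$ of them have entropy at most
$$NH(\rho)+2H(\sigma). \tag{1}$$
Can their correlations at least be hidden from every few-body measurement?

Say that a state on at least $k$ sites is *$k$-wise $\rho'$* if each of its $k$-body marginals equals $\rho'^{\otimes k}$. Call a catalyst *$k$-hiding* if, for every $N\ge k$, the outputs of $N$ successive uses are $k$-wise $\rho'$.

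**Theorem 1.** *For every admissible pair there is a constant $C$ such that for every $k\ge1$ a $k$-hiding catalyst with $\log\dim\sigma\le Ck$ exists. Every $k$-hiding catalyst satisfies $\log\dim\sigma\ge k\Delta/2$.*

The main lemma of Ref. [1] says that $\rho^{\otimes n}$ majorizes a $1$-wise $\rho'$ state for some $n$. Theorem 1 follows (Appendix A) from a strengthening in two directions: $k$ grows linearly with $n$, and no mixing of unitaries is needed.

**Theorem 2.** *For every admissible pair there is $\kappa>0$ such that, for all large $n$, the state $\rho^{\otimes n}$ is unitarily equivalent to a $\lfloor\kappa n\rfloor$-wise $\rho'$ state.*

We now ask how large $\kappa$ can be. Restrict to the support of $\rho'$, of dimension $d$, and rotate $\rho$ into it. Let $p$ and $q>0$ be the spectra of $\rho$ and $\rho'$. The letters $s,t$ denote probability vectors on $d$ letters, and $D$ is the relative entropy. The input enters through
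$$a(R)=\min_{H(s)\ge R}\sum_i s_i\log\frac1{p_i},\qquad b(R)=\max_{H(s)\ge R}\sum_i s_i\log\frac1{p_i},$$
which may be infinite. For $r\in[0,1)^d$ let $\lambda(r)$ be the unique solution in $[0,1)$ of
$$\sum_i q_i\,\frac{r_i-\lambda}{1-\lambda r_i}=0. \tag{2}$$
(The left side is strictly decreasing in $\lambda$.) The target enters through
$$J_\kappa(t)=\sup_{r\in(0,1)^d}\Big[\sum_i t_i\log r_i-(1-\kappa)\log\lambda(r)\Big],$$
$$I_\kappa(t)=D(t\|q)-J_\kappa(t),\qquad c_\kappa(t)=H(t)+I_\kappa(t),\qquad K_\kappa=\{t:J_\kappa(t)=0\}.$$
For $\kappa<2q_{\min}$ we will see that $K_\kappa$ is a fidelity ball:
$$K_\kappa=\{t:F(t)\ge1-\kappa/2\},\qquad F(t)=\Big(\sum_i\sqrt{t_iq_i}\Big)^2. \tag{3}$$
Consider the following conditions.

- **(C1)** $c_\kappa(t)>a(H(t))$ for all $t\in K_\kappa$ with $H(t)\le H(p)$.
- **(C2)** $R+\min_{H(t)\ge R}I_\kappa(t)<a(R)$ for all $R\in[H(q),\log d]$.
- **(C3)** $c_\kappa(t)<b(H(t))$ for all $t$.
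- **(C4)** $\kappa\le\frac12$, and $\delta=h_2(\kappa)+\kappa\log(d-1)$, with $h_2$ the binary entropy, satisfies
$$3\delta<-\log p_{\max},\qquad a(\delta)<\min_{K_\kappa}c_\kappa,\qquad \max_t c_\kappa(t)<b(\delta).$$

**Theorem 3.** *Let the pair be admissible, $0<\kappa<1$ and $k=\lfloor\kappa n\rfloor$.*

*(a) If $\rho^{\otimes n}$ majorizes a $k$-wise $\rho'$ state for infinitely many $n$, then (C1)–(C3) hold with non-strict inequalities.*

*(b) If (C1)–(C3) hold, then for all large $n$ it majorizes a $k$-wise $\rho'$ state that is exponentially close to $\rho'^{\otimes n}$ in trace distance.*

*(c) If (C1)–(C4) hold, then for all large $n$ it is unitarily equivalent to a $k$-wise $\rho'$ state.*

Conditions (C1)–(C3) always hold for small $\kappa$. Part (b) therefore answers the first open problem of Ref. [1], which asks for exact marginals together with closeness to $\rho'^{\otimes n}$.

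Let $k_n$ be the largest $k$ for which the unitary orbit of $\rho^{\otimes n}$ contains a $k$-wise $\rho'$ state. As an example take $p=(\frac12,\frac12,0)$ and $q=(\frac23,\frac16,\frac16)$. Here (C2) and (C3) are automatic, and (C1) says that $t_2+t_3>\tau:=\log(4/3)/\log4$ on $K_\kappa$. By (3) this means
$$\kappa<\kappa_*=2-\tfrac23\big(\sqrt{2(1-\tau)}+\sqrt\tau\big)^2=0.0403\ldots$$
In this range $3\delta<0.6<\log 2$ and (C4) holds. Hence $k_n/n\to\kappa_*$.

For small entropy gaps the threshold can take a simple form.

**Corollary 4.** *Let $H(\rho_0)=H(\rho')$, and suppose that the variances of surprisal $v$ of $\rho_0$ and $v'$ of $\rho'$ satisfy $0<v<v'$. Let $\rho\to\rho_0$ with $(\rho,\rho')$ admissible and $\operatorname{rank}\rho=\operatorname{rank}\rho_0$. Then both $\liminf_n k_n/n$ and $\limsup_n k_n/n$ equal*
$$(1+o(1))\,\frac{\Delta^2}{2(\sqrt{v'}-\sqrt v)^2}.$$

The results of Ref. [1] remain true for probability vectors and permutations. Theorem 1 does not, already for $k=2$.

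**Theorem 5.** *If a permutation and a finite classical catalyst implement $p\to q$ in a $2$-hiding way, then every $q_i$ lies in the countable field $\mathbb Q(p_1,\dots,p_d)$.*

## 2. Resource theories

With a heat bath, the correlations between system and catalyst can be made small [6], in general at a diverging cost [7]. In the unitary setting their mutual information always equals $\Delta$. Theorem 1 shows that any $k$ outputs can nevertheless be exactly uncorrelated.

The case $k=1$, with an error allowed, is the marginal asymptotic conversion that is closely tied to correlated catalysis [3, 5, 8]. Ref. [9] uses correlations to narrow the distribution of the surprisal while approximately keeping one-body marginals. At the other end, $k=n$ is large-sample majorization, which is governed by all Rényi entropies [10]. Theorem 3 describes the range in between.

For pure $\rho$ and maximally mixed $\rho'$, Theorem 2 is the known existence of $k$-uniform states with linear $k$ [11]. Our treatment of pure inputs combines the orthogonal-array construction of Ref. [12] with the random supports of Ref. [13]. Mixed inputs need a different tool, a Schur–Horn theorem with prescribed zeros (Lemma 6).

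We also need large-deviation estimates under limited independence (Lemma 7). For bits, such estimates and the duality with squares of polynomials behind them go back to Refs. [14–17]. Bounding polynomials with a high-order zero by complex analysis is also classical [18]. Since admissible qubit pairs already satisfy majorization, we need larger alphabets, and Appendix B gives a self-contained proof. The obstruction in Theorem 5 is familiar from simulating coins with finite automata [19].

## 3. Open problems

Condition (C4) cannot simply be dropped. A pure $\rho$ satisfies (C1)–(C3) for every $\kappa$, whereas the Schmidt decomposition forces $k_n\le n/2$. The unitary threshold in full generality contains the problem of the best asymptotic uniformity of pure states, and is not determined here.

Two further questions are the cases of equality in (C1)–(C3) and the optimal constant $C$ in Theorem 1.

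## 4. The proof

Let $X=\{1,\dots,d\}^n$ label the product eigenbasis of $\rho'^{\otimes n}$. A matrix whose entries vanish between distinct strings at Hamming distance at most $k$ has diagonal $k$-body marginals. We therefore look for a $k$-wise $q$ distribution $P$, and for a matrix with diagonal $P$, these zeros, and the spectrum of $\rho^{\otimes n}$.

We begin with the second task. We write $P(Y)=\sum_{x\in Y}P(x)$ and use standard facts on majorization and interlacing [20].

**Lemma 6 (Schur–Horn with prescribed zeros).** *Consider a graph on a finite set $X$ with all degrees less than $L$. Let $P:X\to\mathbb R$ take at most $T$ values. Let $A$ be a Hermitian operator on $\mathbb C^X$ with trace $P(X)$ and at most $T$ distinct eigenvalues. Put $B=4T(2L+T)$. Counting multiplicities, call the $B$ largest eigenvalues high, the $B$ smallest low, and the others inner. Suppose that:*

1. *$P$ is constant on a set $X_0$ of even size greater than $2B$, whose points have pairwise graph distance at least $3$.*
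2. *For every $Y\subseteq X\setminus X_0$, the number $P(Y)$ lies between the sum of the $|Y|$ smallest and the sum of the $|Y|$ largest inner eigenvalues.*

*Then there is an orthonormal basis $(e_x)_{x\in X}$ with $\langle e_x|A|e_x\rangle=P(x)$ for all $x$, and $\langle e_x|A|e_y\rangle=0$ for all adjacent $x,y$.*

*Proof. Step 1: sharing out the eigenvectors.* Split $X_0$ into equal halves $X_1,X_2$. Let $Y_1$ be the set of neighbours of $X_2$, and let $Y_2$ be the rest of $X\setminus X_0$. All neighbours of $X_1$ then lie in $Y_2$. Cut each $Y_i$ into at most $T$ level sets of $P$, called cells.

Extend $P|_{X\setminus X_0}$ by equal entries to a vector with the same length and sum as the inner spectrum. This vector is majorized by the inner spectrum. Indeed, after sorting, assumption 2 gives the partial-sum inequalities before and after the run of new entries, and concavity gives them within the run.

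Take a doubly stochastic matrix that realizes this majorization, and sum its entries over cells $C$ and over equal eigenvalues $\alpha$. This gives weights $w_{C\alpha}\ge0$ with
$$\sum_\alpha w_{C\alpha}=|C|,\qquad \sum_\alpha w_{C\alpha}\,\alpha=P(C),$$
such that $\sum_Cw_{C\alpha}$ is at most the inner multiplicity of $\alpha$.

Fix an eigenbasis, and keep the $B/2$ highest and $B/2$ lowest vectors in reserve. Give each cell $C$ its own $\lfloor w_{C\alpha}\rfloor$ inner eigenvectors for each $\alpha$, together with $2L+T$ high and $2L+T$ low ones. There are enough, since $2T(2L+T)=B/2$.

*Step 2: filling the cells.* We treat the cells in turn. For the current cell $C$, shift $A$ by a multiple of the identity so that the required diagonal value is zero. Let $\alpha_+\ge0$ be the largest inner eigenvalue. The cell has at least $|C|-T$ inner vectors, and their eigenvalues sum to at least $-T\alpha_+$.

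Arrange the eigenvectors of $C$ in two queues. The positive queue holds the inner vectors with non-negative eigenvalue, followed by the high ones. The negative queue holds the other inner vectors, followed by the low ones.

Let $W$ be the orthogonal complement of the vectors $e_x$ chosen so far within the span of the eigenvectors drawn so far. Call $W$ *ready* if $\dim W=2L$ and the ordered eigenvalues of the compression $A_W$ satisfy $y_L\ge0\ge y_{L+1}$. Drawing $L$ vectors from each queue makes $W$ ready.

Suppose that $W$ is ready and $x\in C$ is next. We require $e_x\perp Ae_y$ for the at most $L-1$ neighbours $y$ already treated. The span of the upper $L$ eigenvectors of $A_W$ contains a unit vector satisfying these constraints, and so does the span of the lower $L$. A suitable unit combination $e_x$ of the two has $\langle e_x|A|e_x\rangle=0$.

After $e_x$ is removed from $W$, interlacing shows that the first $L-1$ eigenvalues of $A_W$ are non-negative and the last $L-1$ are non-positive. If the middle one is negative, draw from the positive queue. If it is positive, draw from the negative queue. If it is zero, draw from any non-empty queue. The new vector is an eigenvector of $A$ orthogonal to $W$, so $W$ is ready again.

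We check that the required queue is never empty. Suppose that after $j<|C|$ choices the middle eigenvalue is negative and the positive queue is empty. Of the $2L+j-1$ vectors drawn, $2L+T$ are high. So some inner vector is still in the negative queue, and no low vector has been drawn.

The trace of $A_W$ is the sum of the eigenvalues drawn. The inner ones contribute at least $-T\alpha_+$, and each high one is at least $\alpha_+$. Hence the trace is at least the sum of the $2L$ largest eigenvalues given to $C$. But a negative middle eigenvalue makes it, by interlacing, strictly smaller than the sum of the $L-1$ largest. This is a contradiction. The other queue is symmetric.

*Step 3: the last vectors.* Undo the shifts. Let $\mathcal H_i$ be the span of the eigenvectors given to the cells of $Y_i$. It is $A$-invariant. The orthogonal complement $\mathcal U_i$ of $\{e_y:y\in Y_i\}$ in $\mathcal H_i$ has dimension at most $T(4L+2T)=B/2$.

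Let $\mathcal W$ be the orthogonal complement of all vectors chosen so far. It has dimension $|X_0|$, and $\operatorname{Tr}A_{\mathcal W}=P(X_0)$. Enlarge $\mathcal U_1,\mathcal U_2$ within $\mathcal W$ to dimension $B/2$, keeping them orthogonal to each other and to the reserve. Write $\mathcal W=\mathcal U_1\oplus\mathcal U_2\oplus\mathcal F$.

Split $\mathcal F$ orthogonally into halves $\mathcal F_1,\mathcal F_2$ of equal dimension, and put $\mathcal W_i=\mathcal U_i\oplus\mathcal F_i$. Suppose first that $\mathcal F_1$ is spanned by the upper half of the eigenvectors of $A_{\mathcal F}$. Because $\mathcal F$ contains the reserve,
$$\operatorname{Tr}A_{\mathcal F_1}-\operatorname{Tr}A_{\mathcal F_2}\ge\big|\operatorname{Tr}A_{\mathcal U_1}-\operatorname{Tr}A_{\mathcal U_2}\big|.$$
Thus $\operatorname{Tr}A_{\mathcal W_1}\ge\operatorname{Tr}A_{\mathcal W_2}$, and exchanging the halves reverses this. The Grassmannian is connected, so some splitting gives equality.

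For that splitting $\operatorname{Tr}A_{\mathcal W_i}=P(X_i)$. The ordinary Schur–Horn theorem provides a basis $(e_x)_{x\in X_i}$ of $\mathcal W_i$ with the required constant diagonal. Finally, if $y$ is a neighbour of $x\in X_1$, then $Ae_y\in\mathcal H_2$, which is orthogonal to $\mathcal W_1$. The same argument applies to $X_2$. ∎

The second ingredient describes the possible diagonals. A *type* is a vector $m\in\mathbb N_0^d$ of letter counts with $|m|=n$. We also refer to $m/n$ as the type. Let $M(m)=\binom nm q^m$ be its probability under $q^{\otimes n}$, and let $\mu(m)$ be its probability under $P$. We use
$$(n+1)^{-d}e^{nH(m/n)}\le\tbinom nm\le e^{nH(m/n)}$$
throughout.

**Lemma 7 (Typicality).** *Let $0<\kappa<1$ and $k=\lfloor\kappa n\rfloor$. The function $I_\kappa$ is continuous, satisfies $0\le I_\kappa\le D(\cdot\|q)$, and tends to zero uniformly as $\kappa\to0$. Equation (3) holds for $\kappa<2q_{\min}$. Given $\epsilon>0$ and $t\in K_\kappa$, the following hold for all large $n$.*

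*(i) Every $k$-wise $q$ distribution has $\mu(m)\le e^{-n(I_\kappa(m/n)-\epsilon)}$ for all $m$.*

*(ii) Every $k$-wise $q$ distribution has $\mu(m)\ge M(m)/2$ for some $m$ with $\|m/n-t\|<\epsilon$.*

*(iii) Let $O$ be the set of types at distance at least $\epsilon$ from $K_\kappa$. Any values $0\le\mu(m)\le e^{-n(I_\kappa(m/n)+\epsilon)}$ on $O$ are realized by a permutation-invariant $k$-wise $q$ distribution for which $|\mu/M-1|$ is exponentially small outside $O$.*

We also need the standard description of the spectrum of $\rho^{\otimes n}$. Write its eigenvalues as $\pi_1\ge\pi_2\ge\cdots$, and in increasing order as $\bar\pi_1\le\bar\pi_2\le\cdots$. Put
$$S_N=\pi_1+\dots+\pi_N,\qquad d_0=\operatorname{rank}\rho,\qquad E(R)=a(R)-R.$$
The function $E$ is convex, continuous on $[0,\log d_0]$ and infinite beyond. It is positive except for a zero at $H(p)$. If $d_0<d$, then $b=\infty$. Otherwise $b$ is continuous and non-increasing, with $b(\log d)=a(\log d)>\log d$.

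There are polynomially many types $s$, each contributing $e^{nH(s)+o(n)}$ eigenvalues of size $\prod_ip_i^{ns_i}$. Counting them (compare Ref. [10]) gives, uniformly in $R=\frac1n\log N$ and for each fixed $\eta>0$:

- **(T1)** $S_N=e^{-nE(\min\{R,H(p)\})+o(n)}$. Also $\pi_N\ge e^{-na(R)-o(n)}$ if $R\le H(p)-\eta$.
- **(T2)** $1-S_N\le e^{-nE(R)+o(n)}$ if $R\ge H(p)$, with equality if in addition $R\le\log d_0-\eta$.
- **(T3)** $\bar\pi_1+\dots+\bar\pi_N\ge Ne^{-nb(R)-o(n)}$. Also $\bar\pi_N\le e^{-nb(R)+o(n)}$ if $R\le\log d-\eta$.

Finally, put $E_\kappa(R)=\min_{H(t)\ge R}I_\kappa(t)$. It vanishes for $R\le H(q)$. It is continuous, by compactness and because mixing with the uniform distribution raises the entropy.

**Proof of Theorem 3(a).** Dephasing yields a $k$-wise $q$ distribution $P$ with $P(Y)\le S_{|Y|}$ for all $Y$.

Take for $Y$ the type classes of Lemma 7(ii), with $\epsilon\to0$. Then (T1) gives $D(t\|q)\ge E(H(t))$ for $t\in K_\kappa$ with $H(t)\le H(p)$. This is the weak form of (C1).

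For $H(p)<R<\log d_0$, take for $Y$ the strings whose type has entropy below $R$. Lemma 7(i) and (T2) give
$$e^{-nE_\kappa(R)+o(n)}\ge1-P(Y)\ge e^{-nE(R)-o(n)}.$$
So $E_\kappa(R)\le E(R)$. This extends to $\log d_0$ by continuity and is trivial beyond, which gives the weak form of (C2).

A type class with $N$ elements has probability at least $\bar\pi_1+\dots+\bar\pi_N$. Lemma 7(i) and (T3) then give the weak form of (C3). ∎

**Proof of Theorem 3(b).** Let $P$ be given by Lemma 7(iii) with
$$\mu(m)=\min\Big\{e^{-n(I_\kappa(m/n)+\epsilon)},\ \tbinom nm e^{-nH(q)}\Big\}\qquad(m\in O).$$
Both $\mu(O)$ and $M(O)$ are exponentially small, so $P$ is exponentially close to $q^{\otimes n}$. A string $x$ of type $t$ has
$$-\tfrac1n\log P(x)\approx\begin{cases}c_\kappa(t),&t\notin O,\\ \max\{c_\kappa(t),H(q)\},&t\in O.\end{cases}\tag{4}$$
The error is uniformly as small as we wish when $\epsilon$ is small and $n$ is large.

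Fix $H(p)<R_0<R_1<H(q)$, and put $N_0=e^{nR_0}$ and $N_1=e^{n(\log d-\eta)}$. We claim that for small $\eta,\epsilon$ and large $n$, every partition $X=Y\sqcup Z$ into non-empty sets satisfies
$$P(Y)\le\tfrac12S_{|Y|}\qquad\text{if }|Y|\le N_0,\tag{5}$$
$$P(Y)\ge2|Y|\,\bar\pi_{2|Y|}\qquad\text{if }|Y|\le N_1,\tag{6}$$
$$P(Y)\ge2\big(1-S_{\lfloor|Z|/2\rfloor}\big)\qquad\text{if }|Y|>N_1,\ |Z|>N_0.\tag{7}$$
The last two imply
$$P(Y)\ge2(1-S_{|Z|})\qquad\text{if }|Z|>N_0.\tag{8}$$
Together, (5) and (8) give the majorization.

*Proof of (5).* Strings with $P(x)\le e^{-nR_1}$ contribute at most $|Y|e^{-nR_1}$. This is exponentially smaller than $S_{|Y|}$, which is at least $|Y|e^{-nR_0-o(n)}$ by (T1) and concavity of $S$.

By (4), all other strings have types close to the compact set $\{t\in K_\kappa:c_\kappa(t)\le R_1\}$. This set does not contain $q$, so on it (C1) gives
$$D(t\|q)>E(\min\{H(t),H(p)\}).$$
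By (T1), each such type class $C$ has $P(C)\le e^{-\gamma' n}S_{|C|}$ for a fixed $\gamma'>0$. Since $P$ is constant on $C$, concavity gives $P(Y\cap C)\le e^{-\gamma' n}S_{|Y|}$. Now sum over the polynomially many classes.

*Proof of (6).* This is trivial if $d_0<d$. Otherwise (C3) and $H(q)<b(\log d)$ give $\gamma>0$ such that
$$\max\{c_\kappa(t),H(q)\}\le b(H(t))-2\gamma\qquad\text{for all }t.$$
Any $Y$ contains at least $|Y|(n+1)^{-d}$ strings of a single type, whose entropy is then at least $\frac1n\log|Y|-o(1)$. Hence
$$P(Y)\ge|Y|\,e^{-nb(\frac1n\log|Y|)+n\gamma}\tag{9}$$
for every $Y$, and (T3) gives (6).

*Proof of (7).* We may assume $\lfloor|Z|/2\rfloor<d_0^n$. Put $R=\frac1n\log|Z|$.

Suppose first that $|Z|\le N_1$. Take a minimizer for $E_\kappa(R)$, choosing $q$ if $R\le H(q)$. Moving it by $o(1)$ towards the uniform distribution gives a type class with at least $2|Z|$ elements, at least half of which lie in $Y$. Its entropy is at least $H(q)-o(1)$, so by (4) the exponent of its probability is as close to $E_\kappa(R)$ as we wish. By (C2), $E_\kappa<E$ on $(H(p),\log d]$. Compactness and (T2) give (7).

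Now let $|Z|>N_1$. If $d_0<d$, this case is excluded by choosing $\eta<\log(d/d_0)$. If $d_0=d$, compare (9) with (T2) at the rate $\log d-\eta$. Since $a(\log d)=b(\log d)$, the margin $\gamma$ gives (7) for small $\eta$. ∎

**Proof of Theorem 3(c).** We apply Lemma 6 to $A=\rho^{\otimes n}$ and the same $P$, joining distinct strings at Hamming distance at most $k$. We can take $L=\lfloor e^{n\delta}\rfloor$ and $T=(n+1)^d$, so that $B=e^{n\delta+o(n)}$.

Note that $\delta<H(p)$. Put $B'=\lceil e^{n\delta'}\rceil$, with $\delta'$ slightly larger than $\delta$. For small $\epsilon$ and large $n$, (C4), (4), (T1) and (T3) give
$$\bar\pi_{2B}\le P(x)\le\pi_{2B'}\quad\text{for all }x,\qquad S_{B'}\ge2S_B.\tag{10}$$

Choose $X_0$ greedily inside the type class that is most likely under $q^{\otimes n}$, dropping one point if its size is odd. Each choice excludes at most $L^2$ strings. So by (C4),
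$$P(X_0)\ge e^{-2n\delta-o(n)}>2Bp_{\max}^n\ge2S_B.$$
Since $P\le p_{\max}^n$, we also have $|X_0|>2B$.

It remains to check assumption 2. Let $Y\subseteq X\setminus X_0$, $N=|Y|$ and $Z=X\setminus Y$. The required upper bound is $P(Y)\le S_{N+B}-S_B$.

- For $N\le B'$ it follows from (10).
- For $B'<N\le N_0$, (5) and (10) give $P(Y)\le S_N/2\le S_N-S_B$.
- For $N>N_0$, average the inequalities $P(Z)\ge2(1-S_N)$, from (8), and $P(Z)\ge P(X_0)\ge2S_B$.

The required lower bound is $P(Y)\ge\bar\pi_{B+1}+\dots+\bar\pi_{B+N}$. Its right side is at most $N\bar\pi_{B+N}$, and also at most $1-S_{|Z|-B}$, where $|Z|-B\ge|Z|/2$.

- For $N\le B$ it follows from (10), and for $B<N\le N_1$ from (6).
- For $N>N_1$ and $|Z|>N_0$ it follows from (7).
- For $|Z|\le N_0$, (5) gives $P(Z)\le S_{|Z|}/2\le S_{|Z|-B}$.

Lemma 6 now provides a matrix with the spectrum of $\rho^{\otimes n}$ whose $k$-body marginals are those of $P$. ∎

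**Proof of Theorem 2.** As $\kappa\to0$ we have $I_\kappa\to0$ uniformly, so $K_\kappa$ shrinks to $\{q\}$. Then (C1) is void. Conditions (C2) and (C3) hold because $E(H(q))>0$ and $b(\log d)>\log d$. If $\rho$ is not pure, (C4) holds as well, since $\delta\to0$ and $a(\delta)\le H(p)<H(q)$. So Theorem 3(c) applies.

Now let $\rho$ be pure. Choose a real orthonormal basis of $L^2(q)$ containing the constant $1$. For $x\in X$, let the vector $\phi(x)$ list all products over the sites of basis functions with at most $k$ non-constant factors. Then
$$\|\phi\|^2\le\Lambda:=Lq_{\min}^{-k},\qquad \mathbb E_{q^{\otimes n}}\,\phi\phi^{\mathsf T}=\mathbb 1.$$
Draw $N=\lceil16\Lambda^3\rceil$ independent strings $x_j$ from $q^{\otimes n}$, and put $\Gamma=\frac1N\sum_j\phi(x_j)\phi(x_j)^{\mathsf T}$. The expected squared Frobenius norm of $\Gamma-\mathbb 1$ is at most $\Lambda^2/N$. So with probability at least $3/4$ we have $\|\Gamma-\mathbb 1\|\le\frac12\Lambda^{-1/2}$, and hence $\|\Gamma^{-1}-\mathbb 1\|\le\Lambda^{-1/2}$.

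Let $f_0$ be the coordinate vector of the constant function. The weights $w_j=\phi(x_j)^{\mathsf T}\Gamma^{-1}f_0/N$ are then non-negative and satisfy $\sum_jw_j\phi(x_j)=f_0$. Thus they form a $k$-wise $q$ distribution.

The probability that two samples are within distance $k$ is at most $N^2Lq_{\max}^n$, which tends to zero for small $\kappa$. So for some sample the pure state $\sum_j\sqrt{w_j}\,|x_j\rangle$ is $k$-wise $\rho'$. ∎

**Proof of Corollary 4.** The minimizers defining $a$ are the tilted distributions $s\propto p^\beta$. Expanding at $\beta=1$ gives
$$E(H(p)+x)=(1+o(1))\frac{x^2}{2v}\qquad\text{as }x\to0,\ \rho\to\rho_0.$$
The same expansion holds for $q$ with $v'$.

Since $I_\kappa\le D(\cdot\|q)$ and $v<v'$, the inequality in (C2) holds on a fixed interval starting at $H(q)$. Beyond it, $E$ is bounded away from zero. So (C2) holds for all $\kappa$ below a constant that is independent of $\rho$ near $\rho_0$. The same is true of (C3) and (C4), because $v>0$ gives $0<-\log\|\rho_0\|_\infty<H(q)$ and excludes a maximally mixed $\rho_0$.

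Only (C1) remains. Near $q$ we have $D(t\|q)=(2+o(1))(1-F(t))$. By (3), $K_\kappa$ therefore lies between the sets $\{D(t\|q)\le(1\pm o(1))\kappa\}$. At $D(t\|q)=y$ the least entropy is $H(q)-(1+o(1))\sqrt{2v'y}$, while (C1) requires $H(t)>H(p)-(1+o(1))\sqrt{2vy}$.

Hence (C1) holds if $\sqrt{2\kappa}(\sqrt{v'}-\sqrt v)$ is below $(1-o(1))\Delta$. Its weak form fails if this quantity is above $(1+o(1))\Delta$. Theorem 3(a) and (c) finish the proof. ∎

**Proof of Theorem 5.** The pairs of input letter and catalyst value form a finite stationary Markov chain with transition probabilities in $\mathbb Q(p_1,\dots,p_d)$. The stationary distribution of each closed irreducible class is the unique solution of a linear system over this field. By the ergodic theorem, the frequency of the output letter $i$ converges almost surely to a random variable with values in the field. By pairwise independence, it converges in probability to $q_i$. ∎

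## References

[1] H. Wilming, "Correlations in typicality and an affirmative solution to the exact catalytic entropy conjecture", Quantum **6**, 858 (2022).

[2] P. Boes, J. Eisert, R. Gallego, M. P. Müller, H. Wilming, "Von Neumann entropy from unitarity", Phys. Rev. Lett. **122**, 210402 (2019).

[3] H. Wilming, "Entropy and reversible catalysis", Phys. Rev. Lett. **127**, 260402 (2021).

[4] R. Duan, Y. Feng, X. Li, M. Ying, "Multiple-copy entanglement transformation and entanglement catalysis", Phys. Rev. A **71**, 042319 (2005).

[5] N. Shiraishi, T. Sagawa, "Quantum thermodynamics of correlated-catalytic state conversion at small scale", Phys. Rev. Lett. **126**, 150502 (2021).

[6] M. P. Müller, "Correlating thermal machines and the second law at the nanoscale", Phys. Rev. X **8**, 041051 (2018).

[7] R. Rubboli, M. Tomamichel, "Fundamental limits on correlated catalytic state transformations", Phys. Rev. Lett. **129**, 120506 (2022).

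[8] J. Ao, A. Philip, A. Streltsov, "Equivalence of correlated catalytic and marginal asymptotic transformations in quantum resource theories", arXiv:2611.06573.

[9] "Entanglement entropy is not all you need: asymptotic conversion without communication", arXiv:2612.36987.

[10] A. K. Jensen, "Asymptotic majorization of finite probability distributions", arXiv:1808.05157.

[11] A. J. Scott, "Multipartite entanglement, quantum-error-correcting codes, and entangling power of quantum evolutions", Phys. Rev. A **69**, 052330 (2004).

[12] D. Goyeneche, K. Życzkowski, "Genuinely multipartite entangled states and orthogonal arrays", Phys. Rev. A **90**, 022316 (2014).

[13] P. Austrin, J. Håstad, "Randomly supported independence and resistance", SIAM J. Comput. **40**, 1 (2011).

[14] A. Tietäväinen, "An upper bound on the covering radius as a function of the dual distance", IEEE Trans. Inf. Theory **36**, 1472 (1990).

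[15] I. Benjamini, O. Gurel-Gurevich, R. Peled, "On k-wise independent distributions and Boolean functions", arXiv:1201.3261.

[16] R. Peled, A. Yadin, A. Yehudayoff, "The maximal probability that k-wise independent bits are all 1", arXiv:0801.0059.

[17] R. Boppana, J. Håstad, C. H. Lee, E. Viola, "Bounded independence versus symmetric tests", ACM Trans. Comput. Theory **11** (2019).

[18] P. Borwein, T. Erdélyi, G. Kós, "Littlewood-type problems on [0,1]", Proc. London Math. Soc. **79**, 22 (1999).

[19] E. Mossel, Y. Peres, "New coins from old: computing with unknown bias", Combinatorica **25**, 707 (2005).

[20] A. W. Marshall, I. Olkin, B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, Springer (2011).

[21] R. T. Rockafellar, *Convex Analysis*, Princeton University Press (1970).

## Appendix A. The construction of the catalyst

The lower bound in Theorem 1 is (1) with $N=k$. For the upper bound, Theorem 2 gives $n=O(k)$ and a unitary $V$ such that $\chi=V\rho^{\otimes n}V^\dagger$ is $k$-wise $\rho'$.

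We use the clock construction of Refs. [3–5]. Having a single unitary $V$ lets us omit the dephasing register of Refs. [1, 3], whose reuse could correlate the outputs. The catalyst is a queue of $n-1$ systems and a clock, in the state
$$\sigma=\frac1n\sum_{j=0}^{n-1}\chi_{[j+2,n]}\otimes\rho^{\otimes j}\otimes|j\rangle\langle j|.$$
Here $\chi_{[j+2,n]}$ is the marginal on the last $n-j-1$ sites.

One use appends the input to the queue, applies $V$ if $j=n-1$, releases the first system, and advances the clock modulo $n$. This operation is unitary. It maps each term of $\sigma$ to the next, so $\sigma$ is preserved.

Given the initial clock value $j$, the outputs form an initial segment of
$$\chi_{[j+2,n]}\otimes\chi\otimes\chi\otimes\cdots.$$
Any $k$ of them are in the state $\rho'^{\otimes k}$. This holds for each $j$, and hence for the mixture. Finally, $\log\dim\sigma=O(n)=O(k)$. ∎

## Appendix B. Proof of Lemma 7

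**Properties of $J_\kappa$.** Letting $r\to\mathbf 1$ shows $J_\kappa\ge0$. Jensen's inequality in (2) gives $\lambda(r)\ge q\cdot r$, and therefore $J_\kappa\le D(\cdot\|q)$. A finite, lower semicontinuous, convex function on a simplex is continuous [21, Theorem 10.2]. Since $\lambda(\epsilon r)\sim\epsilon\,q\cdot r$ as $\epsilon\to0$, the function $J_\kappa$ increases to $D(\cdot\|q)$ as $\kappa\downarrow0$. The convergence is uniform by Dini's theorem.

**Duality.** Let $\mathcal G_{n,\ell}$ be the space of real homogeneous polynomials $G=\sum_mG_mz^m$ of degree $n$ that are divisible by $(q\cdot z)^\ell$. Symmetrizing $P$ preserves both $\mu$ and the property of being $k$-wise $q$. A symmetric $P\ge0$ is a $k$-wise $q$ distribution if and only if
$$\sum_m\frac{\mu(m)}{M(m)}\,G_m=G(\mathbf 1)\qquad\text{for all }G\in\mathcal G_{n,n-k}.\tag{11}$$
Indeed, the polynomials $z^j(q\cdot z)^{n-k}$ with $|j|=k$ span this space. For them the left side is $q^{-j}$ times the probability that the first $k$ letters form a given word of type $j$.

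Call $G$ *positive* if its coefficients form a probability distribution. Put $\psi=\sqrt q$ and $Z=\operatorname{diag}(z)$. Say that $Q\in(\mathbb R^d)^{\otimes n}$ has *at most $h$ excitations* if it is a combination of product vectors that each have at least $n-h$ factors $\psi$. Two such product vectors share the factor $\psi$ in at least $n-2h$ places. So for such a unit vector $Q$ and $2h\le n$,
$$\langle Q|Z^{\otimes n}|Q\rangle\ \text{ is a positive element of }\mathcal G_{n,n-2h}.\tag{12}$$

**Part (iii).** Let $G\in\mathcal G_{n,n-k}$ and $\|G\|=\sum_m|G_m|$. Take $z$ with $|z_i|=r_i\in(0,1)$, and put $\lambda=\lambda(r)$.

The map $g_i(\zeta)=(z_i-\zeta)/(1-\bar z_i\zeta)$ sends $\{|\zeta|\le\lambda\}$ to a disc. The modulus of its centre minus its radius is $(r_i-\lambda)/(1-\lambda r_i)$. By (2), the $q$-weighted Minkowski sum of these discs contains zero. So $\sum_iq_ig_i(\omega_i\lambda)=0$ for some $|\omega_i|\le1$.

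The function $\zeta\mapsto G(g_1(\omega_1\zeta),\dots,g_d(\omega_d\zeta))$ is holomorphic and bounded by $\|G\|$ on the unit disc. It vanishes to order at least $n-k$ at $\lambda$. The Schwarz lemma at $\zeta=0$ gives $|G(z)|\le\lambda^{n-k}\|G\|$. By Cauchy's estimate, optimized over $r$,
$$|G_m|\le e^{-nJ_\kappa(m/n)}\|G\|.$$

On $O$ the function $J_\kappa$ is bounded away from zero, and $e^{-nJ_\kappa}\mu/M\le(n+1)^de^{-n\epsilon}$. Thus $\sum_O(1+\mu/M)|G_m|$ is an exponentially small fraction of $\|G\|$. In particular, for some $\gamma>0$,
$$\Big|\sum_{m\in O}\Big(1-\frac{\mu(m)}{M(m)}\Big)G_m\Big|\le e^{-\gamma n}\sum_{m\notin O}|G_m|.$$
By the Hahn–Banach theorem, the functional on the left can be written as $\sum_{m\notin O}f(m)G_m$ with $|f|\le e^{-\gamma n}$. Setting $\mu=(1+f)M$ outside $O$ gives (11).

**Part (ii).** Extend $F$ to non-negative vectors, and define the concave function
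$$\Phi(t)=\max_{0\le u\le t}\,\big[2F(u)-|u|\big].$$
We first show that $\Phi\ge1-\kappa$ on $K_\kappa$. By Cauchy–Schwarz, $2F(u)$ is the infimum of $u\cdot y$ over the convex set $\{y>0:\sum_iq_i/y_i<\frac12\}$. The minimax theorem gives
$$\Phi(t)=\inf_y\sum_it_i(y_i-1)_+.$$
If $\Phi(t)<1-\kappa$, choose such a $y$ with all $y_i>1$ and $\sum_it_i(y_i-1)<1-\kappa$. Put $r_i=e^{-\theta(y_i-1)}$. At $\lambda=e^{-\theta}$ the left side of (2) tends to $2\sum_iq_i/y_i-1<0$ as $\theta\downarrow0$. So $\lambda(r)<e^{-\theta}$ for small $\theta$, and $J_\kappa(t)>0$.

We now prove (ii) for every $t$ with $\Phi(t)\ge1-\kappa$. Moving $t$ slightly towards $q$, we may assume that the inequality is strict. Let $u$ be a maximizer, and put
$$j=\lfloor n(t-u)\rfloor,\qquad N=n-|j|,\qquad h=\lfloor(k-2-|j|)/2\rfloor.$$
The number of excitations in $(\sqrt{u/|u|})^{\otimes N}$ is binomial with mean $n(|u|-F(u))+O(1)$. This is below $h$ by an amount linear in $n$. So the normalized projection $Q$ of this vector onto at most $h$ excitations differs from it by $o(1)$.

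By (12), $G=z^j\langle Q|Z^{\otimes N}|Q\rangle$ is a positive element of $\mathcal G_{n,n-k+2}$, and its coefficients concentrate at $m/n=t$. Multiplying the coefficients by $\epsilon^2-\|m/n-t\|^2$ amounts to a second-order differential operator, so the result lies in $\mathcal G_{n,n-k}$. By (11),
$$\sum_m\frac{\mu(m)}{M(m)}\big(\epsilon^2-\|m/n-t\|^2\big)G_m=\epsilon^2-o(1),$$
which implies (ii).

**Equation (3).** Combine what we just proved with (iii) for $\mu|_O=0$. This shows $K_\kappa=\{\Phi\ge1-\kappa\}$. Since $\Phi\ge2F-1$, it remains to prove that $\Phi(t)>1-2q_{\min}$ forces $u=t$.

If $u_i<t_i$, stationarity gives $u_i=4q_iF(u)$. Cauchy–Schwarz on the other coordinates gives
$$F(u)(1-2q_i)^2\le(1-q_i)(|u|-u_i).$$
Hence $F(u)\le(1-q_i)|u|$, and $\Phi(t)\le(1-2q_i)|u|\le1-2q_{\min}$.

**Part (i).** By compactness and continuity it suffices to treat types with $m/n\to t$. Consider the closed convex cone generated by $(0,0,1)$ and all triples
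$$(m',\ \ell,\ -\log G_{m'}),$$
where $G\in\mathcal G_{|m'|,\ell}$ is positive, $G_{m'}>0$ and $\operatorname{supp}m'\subseteq\operatorname{supp}t$. We claim that it contains $(t,1-\kappa,J_\kappa(t))$.

Otherwise some functional $(x,\ell,c)\mapsto\xi\cdot x-\beta\ell+\gamma c$ is non-negative on the cone and negative at this point. The generator $(0,0,1)$ and the polynomials $G=z_i$ show that $\gamma\ge0$ and $\xi_i\ge0$ on $\operatorname{supp}t$. After increasing these numbers slightly and rescaling, we have $\gamma=1$ and $\xi_i>0$.

Put $r_i=e^{-\xi_i}$ on $\operatorname{supp}t$, $r_i=0$ elsewhere, and $\lambda=\lambda(r)$. Negativity at our point, the definition of $J_\kappa$ and the continuity of $\lambda$ give $e^{-\beta}<\lambda$. Non-negativity on the cone gives
$$G(r)\le(N+1)^de^{-\beta\ell}\qquad\text{for every positive }G\in\mathcal G_{N,\ell}.$$

Define $w_i=\lambda\psi_i(r_i-\lambda)/(1-\lambda r_i)$ and $Z=\operatorname{diag}(r)$. Then $w\perp\psi$ by (2), and
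$$\|w\|<\lambda,\qquad Z(\psi+w)=\lambda\psi+w/\lambda.$$
Choose $\theta$ with $\max\{e^{-\beta},\|w\|\}<\theta<\lambda$. Expand $(\psi+w)^{\otimes N}=\sum_hQ_h$ by the number of factors $w$, so that $\|Q_h\|^2=\binom Nh\|w\|^{2h}$. By (12),
$$\langle Q_h|Z^{\otimes N}|Q_h\rangle\le(N+1)^d\,\theta^{N-2h}\|Q_h\|^2,$$
and this is trivially true for $2h>N$ as well. Since $Z\ge0$, Cauchy–Schwarz gives
$$\big(\lambda+\|w\|^2/\lambda\big)^N\le(N+1)\sum_h\langle Q_h|Z^{\otimes N}|Q_h\rangle\le(N+1)^{d+1}\big(\theta+\|w\|^2/\theta\big)^N.$$
This fails for large $N$, because $x+\|w\|^2/x$ is strictly increasing for $x>\|w\|$. The claim follows.

Now approximate our point to within $\epsilon^2$ by a finite combination of generators with weights $\nu_j\ge0$. Multiply the corresponding polynomials, raised to the powers $\lfloor(1-\epsilon)n\nu_j\rfloor$. For small $\epsilon$ and large $n$, the product of the chosen monomials divides $z^m$. Moreover, the degree of the product exceeds its order of divisibility by at most $k$.

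Multiply by a power of $q\cdot z$ to reach degree $n$. The result is a positive $G\in\mathcal G_{n,n-k}$ with $G_m\ge e^{-n(J_\kappa(t)+O(\epsilon))}$. By (11), $\mu(m)\le M(m)/G_m$. Since $\epsilon$ is arbitrary, this proves (i). ∎
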